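\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Time-like sections of non-commutative random surface growth with a reflecting wall are not Gaussian free fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The non-commutative random walk on $U(\mathfrak{so}_{N+1})$ constructed in \cite{Z} has a three-dimensional Gaussian fluctuation field, which restricts to the Gaussian free field along space-like paths. For the model without a wall, the same holds along time-like paths. We prove that with the wall it fails everywhere. Along any smooth path on which level and time both increase at positive speed, the field on any open set is singular with respect to every Markov random field, Gaussian or not. Yet its covariance is locally a Green's function up to a Lipschitz error. The proof rests on a closed formula for the covariance, which also shows that the $k$-th canonical correlation between two separated stretches of such a path is $e^{-\Theta(\sqrt k)}$ rather than $e^{-\Theta(k)}$. At finite $N$, we show that the time-ordered moments along a time-like path are those of a classical random surface. An explicit lower bound on its memory keeps it at a positive total variation distance from all Markov chains under the macroscopic scaling.
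\end{abstract}

\section{Introduction}

The solvable growth models of the Anisotropic Kardar--Parisi--Zhang class are indexed by a position, a level and a time. Their exact formulas usually hold along \emph{space-like} paths, on which the level decreases as time increases. Along these paths the particle system of Borodin and Ferrari \cite{BF} is a determinantal Markov chain, and its height fluctuations converge to the Gaussian free field. For some related models the restriction is unnecessary. Borodin \cite{B} computed the three-dimensional Gaussian field of the minors of an evolving Wigner matrix, and identified its space-like sections with the Gaussian free field. For Ornstein--Uhlenbeck entries, reversing time gives the same conclusion along \emph{time-like} paths, on which level and time increase together. Kuan \cite{K16} constructed a non-commutative random walk on $U(\mathfrak{gl}_N)$ that agrees with the particle system along space-like paths and has Borodin's field as its limit, up to a change of variables.

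The growth model with a reflecting wall was introduced in \cite{BK}, and its fixed-time fluctuations were found in \cite{K14}. Zhou \cite{Z} proved that it is determinantal along space-like paths, matched it there with a non-commutative random walk on $U(\mathfrak{so}_{N+1})$, and computed the three-dimensional Gaussian fluctuations of this walk. The space-like sections are again Gaussian free fields. The time-like covariance is given through an implicitly defined triangular array of coefficients, and a comparison of formulas indicates that it differs from the Wishart covariance of \cite{KZ}. The outline of \cite{Z} calls the time-like limits Gaussian free fields as well, but no complex structure is exhibited for them. In view of \cite{B,K16}, one might expect that only the right coordinates are missing.

We show that no such coordinates exist, so that the space-like hypothesis is needed for the Gaussian free field. Our main result, Theorem \ref{thm:singular}, concerns any smooth path on which level and time have positive derivatives. On every open subset of the section over this path, the law of the field is singular with respect to that of every Markov random field. The obstruction is a small one. In suitable local coordinates the covariance is $-\frac1{2\pi}\log|z-z'|$ plus a Lipschitz function, and the term responsible only just fails to be a Hilbert--Schmidt perturbation. We also prove two lower bounds for the memory along time-like paths. Theorem \ref{thm:finite} is explicit and holds at finite size, even after conditioning on a whole microscopic configuration. Theorem \ref{thm:canonical} determines the rate of decay of the canonical correlations of the limit.

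All of these results concern the non-commutative walk and its Gaussian field. We make no claim about the particle system of \cite{BK} away from space-like paths. The closest earlier negative results that we know of are those of \cite{ANvM,CD}, where the joint evolution of three levels is shown not to be Markov. That effect is present without a wall. The one found here occurs with a single level at each time, and is caused by the wall.

\textbf{Outline of the paper.} Section 2 recalls the walk, its limiting covariance and the Markov property. Section 3 treats time-like paths at finite $N$, and is independent of the later sections. In section 4 we put the covariance in closed form. Section 5 proves the singularity theorem, and section 6 estimates the canonical correlations.

\section{Preliminaries}

\subsection{Representation theory}

We write $d=N+1\ge2$ and $n=\lfloor d/2\rfloor$. Irreducible representations of $SO(d)$ are labelled by partitions $\lambda$ of length at most $n$. When $d$ is even, we give the same label to $\lambda$ and to $\lambda^*=(\lambda_1,\ldots,\lambda_{n-1},-\lambda_n)$. The central element $\frac12\Phi_{2k}^{N+1}$ of \cite{Z} acts in the representation $\lambda$ by
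\[
p_{2k}(\lambda)=\sum_{i=1}^n\left(\lambda_i+\tfrac d2-i\right)^{2k}.
\]
Let $X_{ab}=E_{ab}-E_{ba}$. The Casimir element $\mathsf C_d=-\sum_{a<b\le d}X_{ab}^2$ acts by $p_2(\lambda)-p_2(0)$.

The character $e^{t\Tr(O-I)}$ defines a state $\langle\cdot\rangle_t$ on $U(\mathfrak{so}_d)$, and the walk has the semigroup $P_t=(id\otimes\langle\cdot\rangle_t)\circ\Delta$. Time $t$ of the growth model corresponds to $P_{t/2}$. We use a tensor product realization of the walk, of the kind introduced by Biane \cite{Bi}.

Fix $D\ge d$, embed $SO(d)$ in the upper left corner of $SO(D)$, and let $V=\mathbb C^D$. Let $M(t)$ be a Poisson process of rate $D/2$, and attach one copy of $V$ to each of its points. Let $\pi_t(g)$ act as $g$ on the first $M(t)$ tensor factors and as the identity on the later ones. We write $\tr$ for the normalized trace and set $\varphi=\E\tr$. Then
\[
\varphi(\pi_t(g))=\E\left(\Tr g/D\right)^{M(t)}=e^{\frac t2\Tr(g-I)}.
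\]
Differentiation extends $\pi_t$ to the enveloping algebra. By independence of increments, for $t_1\le\cdots\le t_r$,
\begin{equation}\label{eq:ordered}
\varphi\big(\pi_{t_1}(Y_1)\cdots\pi_{t_r}(Y_r)\big)
=\Big\langle Y_1\,P_{\frac{t_2-t_1}2}\big(Y_2\,P_{\frac{t_3-t_2}2}(\cdots Y_r)\big)\Big\rangle_{\frac{t_1}2}.
\end{equation}
These are the time-ordered moments of the walk. Neither they nor their analogues for group elements depend on $D$.

Let $\Pi^d_\lambda(t)$ be the projection onto the component labelled by $\lambda$ in the representation $\pi_t$ of $SO(d)$. It is the integral of $\pi_t(g)$ against a class function on $SO(d)$, and it commutes with $\pi_{t'}(SO(d))$ for every $t'\ge t$.

\subsection{The three-dimensional Gaussian field}

For $p=(\eta,\tau)\in\mathbb R_{>0}^2$, let
\[
R_p(v)=\frac{(v+2)(\eta/2+\tau v)^2}{v},
\]
and denote by $F[v^m]$ the coefficient of $v^m$ in a Laurent polynomial $F$. Let $\xi_k(p)$ stand for the limiting fluctuation of $\Phi_{2k}^{N+1}/(2L^{2k})$ at level $N=\lfloor\eta L\rfloor$ and time $\tau L$. After expanding its contour integrals, the covariance in \cite[Theorem 5.1]{Z} reads as follows. For $\tau\le\tau'$,
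\begin{equation}\label{eq:source}
\E[\xi_k(p)\xi_l(p')]=
\begin{cases}
\sum_{m\ge1}m\;R_p^k[v^m]\;R_{p'}^l[v^{-m}],&\eta\ge\eta',\\[3pt]
\sum_{m\ge1}m\;R_p^k[v^{-m}]\;f(R_{(\eta',\tau)})[v^m],&\eta<\eta'.
\end{cases}
\end{equation}
Here $f$ is the polynomial without constant term for which $f(R_{(\eta',\tau)})$ and $R_{p'}^l$ agree in all negative powers of $v$. Sections 4--6 study the centered Gaussian family with covariance \eqref{eq:source}, and use no other result of \cite{Z}.

The liquid region is described in \cite[Section 5.1]{Z} by a critical point equation in a variable $z$. With $v=\frac{z+z^{-1}}2-1$, that equation becomes $R_p(v)=\nu^2$. Accordingly, let $\mathbb H$ be the upper half-plane and set
\[
\mathcal D=\left\{(\nu,p)\in\mathbb R_{>0}^3:\ R_p(v)=\nu^2\text{ has a root }v\in\mathbb H\right\}.
\]
The equation is a real cubic, so this root is unique and simple. Hence $\mathcal D$ is open and $v$ is a smooth function on it. We write
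\[
G(v,v')=\frac1{2\pi}\log\left|\frac{v-\bar v'}{v-v'}\right|
\]
for the covariance of the Gaussian free field on $\mathbb H$.

\begin{Definition}
Let $\sigma\mapsto p(\sigma)=(\eta(\sigma),\tau(\sigma))$ be a smooth curve with nonzero velocity, defined on an open interval. It is a \emph{space-like path} if $\dot\eta\le0\le\dot\tau$, and a \emph{time-like path} if $\dot\eta>0$ and $\dot\tau>0$. Its \emph{section} is the open set $\Sigma=\{(\nu,\sigma):(\nu,p(\sigma))\in\mathcal D\}$. Time-like paths are always parametrized so that $\eta\tau=e^{2\sigma}$.
\end{Definition}

\subsection{Markov random fields}

Let $h$ be a random distribution on an open set $U\subset\mathbb R^2$. For an open set $O\subset U$, let $\mathcal F(O)$ be the $\sigma$-algebra generated by $h(\phi)$, $\phi\in C_c^\infty(O)$.

\begin{Definition}[see e.g.\ \cite{R}]
The field $h$ is \emph{Markov} if, for every open $A$ with compact closure in $U$ and every open $O$ with $\partial A\subset O\subset U$, the $\sigma$-algebras $\mathcal F(A)$ and $\mathcal F(U\setminus\bar A)$ are conditionally independent given $\mathcal F(O)$.
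\end{Definition}

This property is preserved by diffeomorphisms and by restriction to open subsets. The Gaussian free field of any domain is Markov, with or without a mass.

\section{Correlations along time-like paths}

In this section, we attach a classical random surface to every time-like sequence of levels and times, and bound its memory from below.

\begin{Theorem}\label{thm:finite}
Let $2\le d_1\le\cdots\le d_r$ and $0<t_1\le\cdots\le t_r$.
\begin{enumerate}[{(1)}]
\item The formula
\[
\mathbb P(\lambda^1,\ldots,\lambda^r)=\varphi\big(\Pi^{d_1}_{\lambda^1}(t_1)\cdots\Pi^{d_r}_{\lambda^r}(t_r)\big)
\]
defines a probability measure. Thus the moments \eqref{eq:ordered}, with each $Y_j$ a polynomial in the elements $\Phi^{d_j}_{2k}$, are the moments of a random sequence of partitions.
\item For $r=3$,
\begin{equation}\label{eq:memory}
\E\Big[\Cov\big(p_2(\lambda^1),p_2(\lambda^3)\,\big|\,\lambda^2\big)\Big]\ \ge\ \frac{d_1(d_1-1)(d_3-d_2)\,t_1(t_2-t_1)}{2(d_2+t_2)}.
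\end{equation}
\item Let $r=3$, $d_j=\lfloor\eta_jL\rfloor+1$ and $t_j=\tau_jL$, where $0<\eta_1\le\eta_2<\eta_3$ and $0<\tau_1<\tau_2\le\tau_3$. There is $c>0$ such that, for all large $L$, the measure $\mathbb P$ is at total variation distance at least $c$ from the law of every Markov chain $(\lambda^1,\lambda^2,\lambda^3)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Under the scaling in (3), the bound \eqref{eq:memory} has order $L^4$. This is optimal, since the variances are $O(L^4)$ by Lemma \ref{lem:fourth}.

The measures covered by the generalized L-ensemble of \cite[Section 3.1]{Z} are products of factors linking consecutive configurations, so they are Markov chains. By (3), no formula of that type can describe the walk along a time-like path, even with an $o(1)$ error. This does not exclude determinantal formulas of some other origin.
\end{Remark}

\subsection{Positivity}

\begin{proof}[Proof of Theorem \ref{thm:finite}(1)]
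Fix the Poisson process and write $\Pi_j=\Pi^{d_j}_{\lambda^j}(t_j)$. Let $\mathcal E_j$ denote averaging over conjugation by $\pi_{t_r}(SO(d_j))$. Define $A_1=\Pi_1$ and $A_j=\mathcal E_j(A_{j-1})\Pi_j$.

Suppose that $A_{j-1}\ge0$ acts only on the first $M(t_{j-1})$ factors. The same then holds for $\mathcal E_j(A_{j-1})$. This operator therefore commutes with $\pi_{t_j}(SO(d_j))$, and so with $\Pi_j$. It follows that $A_j\ge0$, and that $A_j$ acts only on the first $M(t_j)$ factors.

Since $\Pi_j,\ldots,\Pi_r$ commute with $\pi_{t_r}(SO(d_j))$, we have $\tr(A_{j-1}\Pi_j\cdots\Pi_r)=\tr(A_j\Pi_{j+1}\cdots\Pi_r)$. Hence $\tr(\Pi_1\cdots\Pi_r)=\tr A_r\ge0$. The total mass is $1$ because $\sum_\lambda\Pi^d_\lambda(t)=1$.
\end{proof}

\subsection{Calculating the conditional covariance}

Let $\mathsf p_d$ be the projection of $V$ onto $\mathbb C^d$, and let a superscript $(i)$ indicate the $i$-th tensor factor. On $V$ we have $-\sum_{a<b\le d}X_{ab}^2=(d-1)\mathsf p_d$. Therefore $\pi_t(\mathsf C_d)=(d-1)\,\mathsf n(d,t)+\mathsf b(d,t)$, where
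\[
\mathsf n(d,t)=\sum_{i\le M(t)}\mathsf p_d^{(i)},\qquad
\mathsf b(d,t)=-\sum_{\substack{i,j\le M(t)\\ i\ne j}}\ \sum_{a<b\le d}X^{(i)}_{ab}X^{(j)}_{ab}.
\]
The operator $\mathsf n(d,t)$ commutes with every $\Pi^d_\lambda(t)$, so the pair $(\mathsf n(d,t),\lambda)$ has a joint law under $\varphi$.

\begin{Proposition}\label{prop:cond}
For $r=3$,
\[
\Cov\big(p_2(\lambda^1),p_2(\lambda^3)\,\big|\,\lambda^2\big)=\frac{d_1(d_1-1)(d_3-d_2)}{d_2}\cdot\frac{t_1(t_2-t_1)}{t_2^2}\cdot\Var\big(\mathsf n(d_2,t_2)\,\big|\,\lambda^2\big).
\]
\end{Proposition}

\begin{proof}
Take $D=d_3$. Abbreviate $d=d_2$, $t=t_2$, $\mathsf n=\mathsf n(d,t)$, $\mathsf b=\mathsf b(d,t)$, $\Pi=\Pi^d_\lambda(t)$ and $C_j=\pi_{t_j}(\mathsf C_{d_j})$.

First let $X$ be $\Pi$ or $C_1\Pi$, and consider $\varphi(XC_3)$. A term $X^{(i)}_{ab}X^{(j)}_{ab}$ of $\mathsf b(d_3,t_3)$ contributes nothing if $\max(i,j)>M(t)$, because $X_{ab}$ is traceless. It also contributes nothing if $b>d$. Indeed, changing the sign of the $b$-th coordinate in the $i$-th factor commutes with $X$ and reverses the sign of the term. Hence
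\[
\varphi(XC_3)=\varphi\big(X(\mathsf b+(d_3-1)M(t_3))\big).
\]
Now split every factor as $\mathbb C^d\oplus\mathbb C^{D-d}$. Taking the trace block by block amounts to marking each Poisson point independently with probability $d/D$. The normalized trace of $X$ on a block depends only on the marked points in $[0,t]$. On that block $M(t_3)-\mathsf n$ counts all the other points, and these are independent of the marked points in $[0,t]$. So there is a constant $c_*$, independent of $X$, such that
\begin{equation}\label{eq:future}
\varphi(XC_3)=\varphi\Big(X\big(C_2+(d_3-d)\mathsf n+c_*\big)\Big).
\end{equation}

Next let $Y$ be $\Pi$ times a polynomial in $\mathsf n$. It commutes with $\pi_t(SO(d))$ and with permutations of the first $M(t)$ factors. The elements $X_{ab}^2$ with $a<b\le d$ are conjugate under $SO(d)$, so the average of $\mathsf C_{d_1}$ over $SO(d)$ is $\frac{d_1(d_1-1)}{d(d-1)}\mathsf C_d$. Given $M(t)$, the variable $M(t_1)$ is binomial with success probability $u=t_1/t$. By permutation symmetry, in $\varphi(\,\cdot\,Y)$ we may then replace $\mathsf n(d,t_1)$ by $u\mathsf n$ and $\mathsf b(d,t_1)$ by $u^2\mathsf b$. This gives
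\begin{equation}\label{eq:past}
\varphi(C_1Y)=\frac{d_1(d_1-1)}{d(d-1)}\,\varphi\Big(\big(u^2C_2+u(1-u)(d-1)\mathsf n\big)Y\Big).
\end{equation}
Use \eqref{eq:future} and \eqref{eq:past} to evaluate $\varphi(C_1\Pi C_3)$, $\varphi(C_1\Pi)$ and $\varphi(\Pi C_3)$. Since $C_2$ is a scalar on the range of $\Pi$, only the two multiples of $\mathsf n$ contribute to the conditional covariance.
\end{proof}

\subsection{A lower bound for the conditional variance}

For $\mathfrak{gl}_d$ one has $\mathsf n=|\lambda|$, and the conditional variance of $\mathsf n$ vanishes. For $\mathfrak{so}_d$, two tensor factors can be contracted without changing $\lambda$. We turn this into a bound by an uncertainty inequality for the dual pair $(O(d),\mathfrak{sl}_2)$ of \cite{H}.

\begin{Lemma}\label{lem:uncertainty}
For $d\ge2$ and $t>0$, we have $\displaystyle\E\big[\Var(\mathsf n(d,t)\mid\lambda)\big]\ge\frac{dt^2}{2(d+t)}$.
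\end{Lemma}

\begin{proof}
Put $\mu=td/2$. Consider the Bargmann--Fock space of entire functions of $Z\in\mathbb C^{d\times d}$, in which $\partial/\partial Z_{ab}$ is adjoint to multiplication by $Z_{ab}$. A unitary matrix $U$ acts by $F(Z)\mapsto F(U^TZ)$. Let $\Omega=e^{-\mu/2}\exp(\sqrt{t/2}\,\Tr Z)$, which is a unit vector. For $|z|=1$ and $g\in SO(d)$,
\[
\langle\Omega,(zg)\Omega\rangle=e^{\frac t2(z\Tr g-d)}=\varphi\big(z^{\mathsf n(d,t)}\pi_t(g)\big).
\]
Let $\Omega_{m,\lambda}$ be the component of $\Omega$ of degree $m$ and type $\lambda$. Integrating the last identity against characters shows that $\|\Omega_{m,\lambda}\|^2$ is the joint law of $(\mathsf n(d,t),\lambda)$.

Let $S$ be multiplication by $\sum_{a,b}Z_{ab}^2$. It preserves the type and raises the degree by $2$. We have $S^*\Omega=\mu\Omega$ and $[S^*,S]=4\deg+2d^2$. Hence
\[
\langle\Omega_{m+2,\lambda},S\Omega_{m,\lambda}\rangle=\mu\|\Omega_{m,\lambda}\|^2,\qquad\|(S-\mu)\Omega\|^2=4\mu+2d^2.
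\]
Set $y(m,\lambda)=m-\E[\mathsf n(d,t)\mid\lambda]$ and $\Psi=\sum y(m,\lambda)\Omega_{m,\lambda}$. Then $\|\Psi\|^2$ is the quantity to be bounded, and
\[
\langle\Psi,(S-\mu)\Omega\rangle=\mu\sum_{m,\lambda}\big(y(m+2,\lambda)-y(m,\lambda)\big)\|\Omega_{m,\lambda}\|^2=2\mu.
\]
The Cauchy--Schwarz inequality gives $\|\Psi\|^2\ge4\mu^2/(4\mu+2d^2)$, as claimed.
\end{proof}

Proposition \ref{prop:cond} and Lemma \ref{lem:uncertainty} together prove Theorem \ref{thm:finite}(2).

\subsection{The distance from Markov chains}

\begin{Lemma}\label{lem:fourth}
If $d,t=O(L)$, then the fourth central moment of $p_2(\lambda)$ at $(d,t)$ is $O(L^8)$.
\end{Lemma}

\begin{proof}
Take $D=d$ and write $M=M(t)$. The centered Casimir operator is $(d-1)(M-\E M)+\mathsf b$. The first summand has fourth moment $O(L^8)$, because $M$ is Poisson with mean $O(L^2)$.

The second summand is $\mathsf b=\sum_{i\ne j}W^{(ij)}$, where $W=-\sum_{a<b}X_{ab}\otimes X_{ab}$. Apart from one eigenvalue $1-d$, the eigenvalues of $W$ are $\pm1$, so $\tr W^4\le1+d^2$. Expand $\tr\mathsf b^4$. A term vanishes if some tensor index occurs only once in it. There are $O(M^3)$ terms with at most three distinct indices, and each is at most $\tr W^4$ in absolute value by H\"older's inequality. In the remaining $O(M^4)$ terms, four indices occur twice each and form at most two cycles. The $X_{ab}$, $a<b$, are orthogonal for the trace form and $\tr X_{ab}^2=-2/d$. So each such term is at most $(2/d)^4\binom d2^2=O(1)$. Altogether $\varphi(\mathsf b^4)=O(L^8)$.
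\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}(3)]
Let $\mathbb Q$ be the law of a Markov chain at distance $\delta$ from $\mathbb P$. Subscripts will denote marginals and conditional laws. Put $\mathbb P^*=\mathbb P_{12}\mathbb P_{3|2}$. The measure $\mathbb P_{12}\mathbb Q_{3|2}$ is within $\delta$ of $\mathbb Q$. Its distance from $\mathbb P^*$ equals that of $\mathbb P_2\mathbb Q_{3|2}$ from $\mathbb P_{23}$, which is at most $2\delta$. So $\mathbb P^*$ is within $4\delta$ of $\mathbb P$.

Let $X_j=L^{-2}(p_2(\lambda^j)-\E p_2(\lambda^j))$. Apply the Cauchy--Schwarz inequality to the measure $|\mathbb P-\mathbb P^*|\le\mathbb P+\mathbb P^*$ to get
\[
\E\big[\Cov(X_1,X_3\mid\lambda^2)\big]=\int X_1X_3\,d(\mathbb P-\mathbb P^*)\le4\sqrt\delta\,\|X_1\|_4\|X_3\|_4.
\]
The left side is bounded away from $0$ by \eqref{eq:memory}, and the norms are bounded by Lemma \ref{lem:fourth}.
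\end{proof}

\section{The covariance kernel}

In this section, we merge the two cases of \eqref{eq:source} into one explicit kernel. Define
\[
Q_q(u,v)=(1-quv)^2-q^2\,u(u+2)\,v(v+2).
\]

\begin{Theorem}\label{thm:kernel}
For two points $x=(\nu,\eta,\tau)$ and $x'=(\nu',\eta',\tau')$ of $\mathcal D$, with roots $v$ and $v'$, set
\begin{equation}\label{eq:kernel}
\mathcal C(x,x')=\frac1{2\pi}\log\left|\frac{Q_q(v,v')}{Q_q(v,\bar v')}\right|,\qquad q=\frac{\min(\tau,\tau')}{\max(\eta,\eta')}.
\end{equation}
\begin{enumerate}[{(1)}]
\item For all $p,p'$ and $k,l\ge1$, with the integrals taken over the liquid region,
\[
\E[\xi_k(p)\xi_l(p')]=\frac{4kl}\pi\iint\nu^{2k-1}\nu'^{\,2l-1}\,\mathcal C(x,x')\,d\nu\,d\nu'.
\]
\item Let $R_*=R_{(\max(\eta,\eta'),\min(\tau,\tau'))}$. If $v\ne v'$, then
\begin{equation}\label{eq:twogreen}
\mathcal C(x,x')=G(v,v')-\frac1{4\pi}\log\left(1+\frac{4\,\Im R_*(v)\,\Im R_*(v')}{|R_*(v)-R_*(v')|^2}\right).
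\end{equation}
\item On every space-like or time-like section, $\mathcal C$ is locally integrable and positive semidefinite.
\end{enumerate}
\end{Theorem}

We denote by $\mathcal H$ the centered Gaussian random distribution with covariance $\mathcal C$ on a section. By (1), it is the height fluctuation field whose moments are the $\xi_k$, with the normalization by $\sqrt\pi$ used in \cite{Z}.

\begin{Remark}\label{rem:space}
On a space-like path, $R_*$ is $R_p$ or $R_{p'}$. One of the imaginary parts in \eqref{eq:twogreen} then vanishes, and $\mathcal C=G(v,v')$, in agreement with \cite{K14,Z}. Borodin's kernel \cite{B} has the same shape as \eqref{eq:kernel}, with a polynomial of degree one in $uv$ in place of $Q_q$.
\end{Remark}

\subsection{The liquid region}

Expanding both sides shows that
\begin{equation}\label{eq:factor}
R_p(u)-R_p(v)=\frac{\eta^2}2\left(\frac1u-\frac1v\right)Q_{\tau/\eta}(u,v).
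\end{equation}
Define
\[
\theta(v)=|v|^2+|v|\,|v+2|.
\]
This function increases strictly along rays from the origin, and on $\mathbb H$ it is smooth with positive radial derivative. Its level sets are therefore closed curves around $0$, symmetric about the real axis.

\begin{Lemma}\label{lem:arc}
For fixed $p$, the map $\nu\mapsto v$ is a diffeomorphism from $\{\nu:(\nu,p)\in\mathcal D\}$ onto the arc $\{v\in\mathbb H:\theta(v)=\eta/\tau\}$.
\end{Lemma}

\begin{proof}
Let $v\in\mathbb H$. By \eqref{eq:factor}, $R_p(v)$ is real if and only if $Q_{\tau/\eta}(v,\bar v)=0$, that is, $\eta=\tau(|v|^2\pm|v||v+2|)$. Put $w=v(\bar v+2)$, which is not real. Then $\eta/2+\tau v=\frac\tau2(w\pm|w|)$, and so
\[
R_p(v)=\tfrac12\tau^2|v+2|^2(\Re w\pm|w|).
\]
This is positive for the upper sign and negative for the lower sign. The inverse map $v\mapsto\sqrt{R_p(v)}$ is smooth on the arc.
\end{proof}

\subsection{Computing the kernel}

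We have $Q_q(u,v)=(1-\alpha_+)(1-\alpha_-)$, where $\alpha_\pm=q\big(uv\pm\sqrt{u(u+2)v(v+2)}\big)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:alpha}
|\alpha_\pm|\le q|uv|+q\,|u(u+2)v(v+2)|^{1/2}\le q\sqrt{\theta(u)\theta(v)}.
\end{equation}
When the right side is less than $1$, we get the absolutely convergent series
\begin{equation}\label{eq:series}
-\log Q_q(u,v)=\sum_{n\ge1}q^n\sum_{j=0}^{\lfloor n/2\rfloor}c_{n,j}\,e_{n,j}(u)\,e_{n,j}(v),
\end{equation}
where
\[
c_{n,j}=\frac2n\binom n{2j},\qquad e_{n,j}(v)=v^{n-j}(v+2)^j.
\]
Let $g_{mm'}(q)$ be the coefficient of $u^mv^{m'}$ in \eqref{eq:series}. It is symmetric in $m,m'$ and polynomial in $q$. The next lemma is the classical relation between Faber polynomials and Grunsky coefficients (see \cite[Chapter 4]{D}).

\begin{Lemma}\label{lem:grunsky}
If $F$ is a polynomial in $R_p$, then $F[v^{m'}]=\sum_{m\ge1}m\,g_{mm'}(\tau/\eta)\,F[v^{-m}]$ for all $m'\ge1$.
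\end{Lemma}

\begin{proof}
By \eqref{eq:factor},
\[
\frac{R_p'(u)}{R_p(u)-R_p(v)}=\frac1{u-v}-\frac1u+\partial_u\log Q_{\tau/\eta}(u,v).
\]
Multiply by $F(u)-F(v)$ and integrate over a small circle $|u|=\varepsilon>|v|$. The left side is then a polynomial in $R_p(u)$ times $R_p'(u)$, so its integral is $0$. After division by $2\pi i$, the first two terms on the right give $\sum_{m'\ge1}F[v^{m'}]v^{m'}$. The last term gives $-\sum_{m,m'}m\,g_{mm'}F[v^{-m}]v^{m'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Apply Lemma \ref{lem:grunsky} to $R_p^k$ in the first line of \eqref{eq:source}, and to $f(R_{(\eta',\tau)})$ in the second. Both lines become
\begin{equation}\label{eq:unified}
\E[\xi_k(p)\xi_l(p')]=\sum_{m,m'\ge1}mm'\,g_{mm'}(q)\;R_p^k[v^{-m}]\;R_{p'}^l[v^{-m'}],
\end{equation}
with $q$ as in \eqref{eq:kernel}.

For $0<\rho<1$, let $\mathcal C_\rho$ be \eqref{eq:kernel} with $\rho q$ in place of $q$. By Lemma \ref{lem:arc},
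\begin{equation}\label{eq:dist}
q\sqrt{\theta(v)\theta(v')}=\exp\left(-\tfrac12\left|\log(\eta/\eta')\right|-\tfrac12\left|\log(\tau/\tau')\right|\right)\le1.
\end{equation}
So \eqref{eq:series} gives the uniformly convergent expansion
\begin{equation}\label{eq:Crho}
\mathcal C_\rho(x,x')=\frac1\pi\sum_{n,j}c_{n,j}(\rho q)^n\,\Im e_{n,j}(v)\,\Im e_{n,j}(v').
\end{equation}
Let $e$ be a real polynomial. Integrating over the curve $\theta=\eta/\tau$, on which $R_p=\nu^2$, we find
\[
\sum_{m\ge1}m\,e[v^m]\,R_p^k[v^{-m}]=-\frac1{2\pi i}\oint e\,dR_p^k=\pm\frac{2k}\pi\int\Im e(v)\,\nu^{2k-1}d\nu.
\]
The sign records the orientation of the arc, and by continuity it does not depend on $p$. Hence the integral in (1), with $\mathcal C_\rho$ in place of $\mathcal C$, equals the right side of \eqref{eq:unified} with $\rho q$ in place of $q$.

Now let $\rho\uparrow1$. If $p\ne p'$, the convergence is uniform by \eqref{eq:dist}. If $p=p'$, we use $|1-\rho\alpha|\ge\frac12|1-\alpha|$ for $|\alpha|\le1$. By \eqref{eq:factor}, both $|Q_q(v,v')|$ and $|Q_q(v,\bar v')|$ are at least a constant times $|\nu^2-\nu'^2|$, so dominated convergence applies. This proves (1).

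Part (2) follows from \eqref{eq:factor} for $R_*$ and the identity $|a-\bar b|^2=|a-b|^2+4\,\Im a\,\Im b$.

For (3), note that $q^n=\min(\tau^n,\tau'^n)\min(\eta^{-n},\eta'^{-n})$ is a positive semidefinite kernel. By \eqref{eq:Crho}, so is $\mathcal C_\rho$. On compact subsets of a section, \eqref{eq:alpha} and \eqref{eq:dist} bound $|\mathcal C_\rho|$ by a constant times $1+\big|\log|\sigma-\sigma'|\big|$, uniformly in $\rho$. Dominated convergence finishes the proof.
\end{proof}

\begin{Example}
We have $R_p[v^{-1}]=\eta^2/2$ and $g_{11}(q)=2q+4q^2$, so $\E[\xi_1(p)\xi_1(p')]=\eta^2\eta'^2(q/2+q^2)$. For $\eta\ge\eta'$ and $\tau\le\tau'$ this is $\frac12\tau\eta\eta'^2+\tau^2\eta'^2$, the value computed directly in \cite{Z}.
\end{Example}

\section{Singularity along time-like paths}

In this section, we prove the main theorem.

\begin{Theorem}\label{thm:singular}
Let $\Sigma$ be the section over a time-like path, and let $U\subset\Sigma$ be a nonempty open set. The law of $\mathcal H|_U$ is singular with respect to the law of every Markov random field on $U$. In particular, it is singular with respect to the pullback of any Gaussian free field under any diffeomorphism.
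\end{Theorem}

\begin{Remark}
On space-like paths, $\mathcal H$ is the Gaussian free field in the coordinate $v$, by Remark \ref{rem:space}. A smooth curve with $\dot\eta\dot\tau>0$ at even one point contains a time-like piece, so by Theorem \ref{thm:singular} this conclusion extends to no such curve.

Proposition \ref{prop:expansion} shows what remains true: the covariance is locally a Green's function plus a Lipschitz function. The second derivatives of this function have size $|z-z'|^{-1}$, so it just fails to lie in $H^2_{loc}$. For comparison, the decomposition theorems of \cite{JSW} for planar log-correlated fields assume a remainder in $H^{2+\varepsilon}_{loc}$.
\end{Remark}

\subsection{The kernel near the diagonal}

\begin{Proposition}\label{prop:expansion}
Near every point of a time-like section there is a smooth complex coordinate $z$ in which
\[
\mathcal C(z,z')=-\frac1{2\pi}\log|z-z'|+E(z,z'),
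\]
where $E$ is symmetric and has the following properties. Write $y=\frac{z+z'}2$ and $z'-z=r\omega$ with $|\omega|=1$, and let $\vartheta$ be the angle between $\nabla\sigma(y)$ and $\omega$.
\begin{enumerate}[{(1)}]
\item $E$ is $C^1$ away from the diagonal.
\item On the set $\sigma(z')\ge\sigma(z)$,
\[
E=E_0(y)+E_1(y)\,r\cos^3\vartheta+r^2E_2(y,r,\omega),
\]
where $E_0,E_1,E_2$ are smooth, also at $r=0$, and $E_1>0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Put $s=\sigma'-\sigma$. Fix a branch of $\sqrt{v(v+2)}$ on $\mathbb H$ and consider the unit vector
\[
Z=\theta(v)^{-1/2}\big(v,\sqrt{v(v+2)}\big)\in\mathbb C^2.
\]
The expression \eqref{eq:dist} equals $e^{-|s|}$, so
\[
2\pi\,\mathcal C=\log\left|\frac{(1-e^{-|s|}\alpha_2)(1-e^{-|s|}\alpha_3)}{(1-e^{-|s|}\alpha_0)(1-e^{-|s|}\alpha_1)}\right|,
\]
where $\alpha_{0},\alpha_1=Z_1\bar Z_1'\pm Z_2\bar Z_2'$ and $\alpha_{2},\alpha_3=Z_1Z_1'\pm Z_2Z_2'$. On the diagonal $\alpha_0=1$. The other three differ from $1$ there, because $Z_2\ne0$ and $Z_1^2\notin[0,\infty)$. Near the diagonal, write $-\log\alpha_0=A+iB$, with $A$ symmetric and $B$ antisymmetric in $x,x'$. Then
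\begin{equation}\label{eq:local}
2\pi\,\mathcal C=-\tfrac12\log\big((|s|+A)^2+B^2\big)+S(|s|,x,x'),
\end{equation}
where $S$ is smooth, and symmetric in its last two arguments.

\emph{The coordinate.} Let $\chi=\partial_v\log\theta$, which does not vanish on $\mathbb H$. The function $\theta$ is the squared norm of a holomorphic vector. Taylor expansion therefore shows that the leading terms of $B$ and $A$ at the diagonal are, respectively,
\[
\beta=\Im(\chi\,dv)\qquad\text{and}\qquad\tfrac12\,\partial_v\partial_{\bar v}\log\theta\;|dv|^2.
\]
The Wronskian of $v$ and $\sqrt{v(v+2)}$ has squared modulus $|v|/|v+2|$, so
\[
\varkappa:=\frac{\partial_v\partial_{\bar v}\log\theta}{|\chi|^2}=\frac{|v|}{|v+2|\,\theta^2\,|\chi|^2}>0.
\]
Let $a=\dot\eta/\eta$ and $b=\dot\tau/\tau$, so that $a,b>0$ and $a+b=2$. On the section $\theta=\eta/\tau$, and hence $\Re(\chi\,dv)=\frac12d\log\theta=\frac{a-b}2d\sigma$. This gives
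\[
|\chi\,dv|^2=d\sigma^2+\beta^2-ab\,d\sigma^2.
\]
Along a line $\sigma=\text{const}$ we have $dv\ne0$ by Lemma \ref{lem:arc}, so $\beta\ne0$ along it. Thus $d\sigma^2+\beta^2$ is a smooth Riemannian metric. We take $z$ to be an isothermal coordinate for it \cite{C}, so that $d\sigma^2+\beta^2=\Lambda(z)^2|dz|^2$ with $\Lambda>0$ smooth.

\emph{Proof of (1).} Off the diagonal, $\mathcal C$ is smooth on each side of $\{s=0\}$, up to that hypersurface. Consider a point of the hypersurface with $\nu\ne\nu'$. Near it, both imaginary parts in \eqref{eq:twogreen} are $O(|s|)$, while the denominator stays away from $0$. So $\mathcal C$ differs from the smooth function $G(v,v')$ by $O(s^2)$, and the two one-sided gradients agree.

\emph{Proof of (2).} At fixed $y$, the functions $s$ and $B$ are odd in $z'-z$, and $A$ is even. With all coefficients evaluated at $y$, it follows that
\begin{gather*}
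s=\Lambda r\big(\cos\vartheta+O(r^2)\big),\qquad B=\pm\Lambda r\big(\sin\vartheta+O(r^2)\big),\\
A=\tfrac12\varkappa\Lambda^2r^2\big(1-ab\cos^2\vartheta+O(r^2)\big).
\end{gather*}
Likewise $S(s,x,x')=S_0(y)+S_1(y)s+O(r^2)$. Here and below, $O(r^2)$ denotes $r^2$ times a smooth function of $(y,r,\omega)$.

Let $E_+$ be the function obtained from $E$ by writing $s$ for $|s|$ in \eqref{eq:local}. It is smooth in $(y,r,\omega)$, and
\[
2\pi E_+=S_0-\log\Lambda+\Lambda r\cos\vartheta\left(S_1-\frac\varkappa2\right)+\frac{ab\varkappa\Lambda}2\,r\cos^3\vartheta+O(r^2).
\]
We have $E=E_+(y,r,\omega)$ for $s\ge0$ and $E=E_+(y,r,-\omega)$ for $s\le0$. By (1), these two functions have the same $\vartheta$-derivative on $\{s=0\}$, where $\cos\vartheta\to0$ as $r\to0$. Dividing by $r$ and letting $r\to0$ gives $S_1=\varkappa/2$. This proves (2), with $E_1=ab\varkappa\Lambda/(4\pi)$.
\end{proof}

We record two consequences. Translate and rotate $z$ so that the given point is $0$ and $\nabla\sigma(0)$ points along the positive real axis. Then, for $z,z'$ near $0$:
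\begin{enumerate}[{(a)}]
\item $E$ and its first derivatives are bounded, and its distributional second derivatives are functions of size $O(|z-z'|^{-1})$.
\item Where $z\ne z'$ and $|\arg(z'-z)|<\pi/12$, the function $E$ is smooth and $\Delta_z\Delta_{z'}E\ge c\,|z-z'|^{-3}$ for some $c>0$.
\end{enumerate}
Indeed, derivatives of order $\ell$ of $r^j$ times a smooth function of $(y,r,\omega)$ are $O(r^{j-\ell})$. This gives the bounds in (a) on each side of $\{s=0\}$. By Proposition \ref{prop:expansion}(1), no singular term appears on that hypersurface. None appears on the diagonal either, since it has codimension two and $\nabla E$ is bounded.

For (b), use $\cos^3\vartheta=\frac14(3\cos\vartheta+\cos3\vartheta)$ and $\Delta(r^j\cos3\vartheta)=(j^2-9)r^{j-2}\cos3\vartheta$. On $\{s>0\}$ they give
\[
\Delta_z\Delta_{z'}E=16E_1(y)\,r^{-3}\cos3\vartheta+O(r^{-2}).
\]

\subsection{A criterion for singularity}

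Theorem \ref{thm:singular} now follows from the next proposition, applied near any point of $U$. Two classical facts motivate it. A Gaussian Markov field has a local inverse covariance \cite{R}, and equivalent Gaussian measures have covariances that differ by a Hilbert--Schmidt perturbation (the Feldman--H\'ajek theorem, see \cite{Bo}). The proof below does not require the Markov field to be Gaussian.

\begin{Proposition}\label{prop:criterion}
Let $h$ be a centered Gaussian random distribution on a neighbourhood of $0\in\mathbb C$. Suppose that its covariance near $0$ is $-\frac1{2\pi}\log|z-z'|+E(z,z')$, with $E$ satisfying (a) and (b). Then the law of $h$ is singular with respect to that of every Markov random field on this neighbourhood.
\end{Proposition}

\begin{proof}
It is enough to prove singularity of the restrictions to one small disc $\mathbb B$ centered at $0$. Below, $c$ denotes positive constants that do not depend on $\varepsilon$.

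\emph{Step 1: the covariance operator.} Let $\mathbb B_1$ be a disc centered at $0$ on which (a) and (b) hold, and let $G_1$ be its Green's function. Choose $\psi\in C_c^\infty(\mathbb B_1)$ equal to $1$ near $0$. Let $\tilde E(z,z')$ be $\psi(z)\psi(z')$ times the difference between the covariance of $h$ and $G_1$. The function $G_1+\frac1{2\pi}\log|z-z'|$ is smooth and harmonic in each variable. So $\tilde E$ satisfies (a), and it satisfies (b) where $\psi=1$.

For a test function $\phi$, put $J\phi=\nabla G_1\phi\in L^2(\mathbb B_1;\mathbb R^2)$. Integration by parts gives
\[
\iint G_1\,\phi\,\phi'=\langle J\phi,J\phi'\rangle,\qquad\iint\tilde E\,\phi\,\phi'=\langle J\phi,KJ\phi'\rangle,
\]
where $K$ is the self-adjoint operator with matrix kernel $\nabla_z\nabla_{z'}\tilde E=O(|z-z'|^{-1})$. It is bounded by Schur's test. The kernel of $K^2$ is $O\big(1+\big|\log|z-z'|\big|\big)$, so $K^2$ is Hilbert--Schmidt. Thus $K$ is compact and lies in the Schatten class $S_4$.

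Let $\mathscr X_{\mathbb B}$ be the closure of $JC_c^\infty(\mathbb B)$, and let $T$ be the compression of $K$ to $\mathscr X_{\mathbb B}$. These spaces decrease to $\{0\}$ as $\mathbb B$ shrinks, since no nonzero element of $H^{-1}$ is supported at a point. As $K$ is compact, we can fix $\mathbb B\subset\{\psi=1\}$ with $\|T\|\le\frac12$. Then $T^2$ is Hilbert--Schmidt, and
\[
\E[h(\phi)h(\phi')]=\langle J\phi,(1+T)J\phi'\rangle,\qquad\phi,\phi'\in C_c^\infty(\mathbb B).
\]
So $J\phi\mapsto h(\phi)$ extends to an isomorphism from $\mathscr X_{\mathbb B}$ onto the Gaussian Hilbert space of $h|_{\mathbb B}$.

For $f\in C_c^\infty(\mathbb B)$ we have $\nabla f=J(-\Delta f)\in\mathscr X_{\mathbb B}$. Let $\hat f$ be the Gaussian variable corresponding to $(1+T)^{-1}\nabla f$. Then
\begin{equation}\label{eq:dual}
\E[\hat f\,h(\phi)]=\int f\phi,\qquad\E[\hat f\hat g]=\langle\nabla f,(1+T)^{-1}\nabla g\rangle.
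\end{equation}

\emph{Step 2: pairs of bumps.} Fix a smooth $f\ge0$ supported in $\{|z|\le\frac1{10}\}$, with $\|\nabla f\|_2=1$. Let $z_1,\ldots,z_m$ be the points of $2\varepsilon\mathbb Z^2$ in $\frac12\mathbb B$, so that $m$ has order $\varepsilon^{-2}$. Set
\[
f_i(z)=f\left(\frac{z-z_i}\varepsilon\right),\qquad g_i(z)=f\left(\frac{z-z_i-\varepsilon}\varepsilon\right).
\]
These $2m$ functions have disjoint supports and orthonormal gradients. For every test function $\phi$,
\begin{equation}\label{eq:weak}
\sum_i\left(\int f_i\phi\right)^2+\sum_i\left(\int g_i\phi\right)^2=O(\varepsilon^2).
\end{equation}
Hence the projection onto the span of the gradients tends strongly to $0$ on $\mathscr X_{\mathbb B}$ as $\varepsilon\to0$.

Let $\Gamma$ be the covariance matrix of $(\hat f_1,\ldots,\hat f_m,\hat g_1,\ldots,\hat g_m)$, divided into $m\times m$ blocks. By \eqref{eq:dual}, its spectrum lies in $[\frac23,2]$. Write
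\[
(1+T)^{-1}=1-T+T^2(1+T)^{-1}.
\]
The first term does not contribute to the block $\Gamma_{12}$. The last term is Hilbert--Schmidt, so its contribution has Hilbert--Schmidt norm $o(1)$. For the middle term, (b) gives
\[
\langle\nabla f_i,T\nabla g_i\rangle=\iint f_i(z)\,g_i(z')\,\Delta_z\Delta_{z'}E\ \ge\ c\,\varepsilon.
\]
Summing the squares over $i$, we obtain $\|\Gamma_{12}\|_{HS}\ge c$ for all small $\varepsilon$.

\emph{Step 3: the conditional law of $h$.} For any distribution $h$ on $\mathbb B$, define
\[
x_i=\frac{h(f_i)}{\|f_i\|_2^2},\qquad y_i=\frac{h(g_i)}{\|g_i\|_2^2},\qquad h^\perp=h-\sum_ix_if_i-\sum_iy_ig_i.
\]
The triple $(x,y,h^\perp)$ determines $h$. For our Gaussian field, \eqref{eq:dual} shows that the variables $\hat f_i,\hat g_i$ are orthogonal to $h^\perp$. The Gaussian space of $h^\perp$ has codimension at most $2m$, so they span its orthogonal complement. Their covariance matrix with $(x,y)$ is the identity. Therefore, given $h^\perp=k$, the vector $(x,y)$ has a Gaussian law $\gamma_k$ with covariance $\Xi=\Gamma^{-1}$.

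We have $\Xi_{12}=-\Xi_{11}\Gamma_{12}\Gamma_{22}^{-1}$. So the singular values $\rho_j$ of $\Xi_{11}^{-1/2}\Xi_{12}\Xi_{22}^{-1/2}$ satisfy $\sum\rho_j^2\ge c$. The Hellinger affinity of $\gamma_k$ and the product of its two marginals is
\[
\prod_j\frac{(1-\rho_j^2)^{1/4}}{(1-\rho_j^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_j\rho_j^2\Big),
\]
and their total variation distance is at least one minus this number. If a measure is within $\delta$ of some product probability measure, it is within $3\delta$ of the product of its own marginals. Hence there is $c_0>0$, independent of $k$ and of small $\varepsilon$, such that
\begin{equation}\label{eq:far}
d_{TV}(\gamma_k,\alpha\otimes\beta)\ge c_0\quad\text{for all probability measures }\alpha,\beta\text{ on }\mathbb R^m.
\end{equation}

Let $\mathbf P$ be the law of $h|_{\mathbb B}$. We also need that
\begin{equation}\label{eq:almost}
\E_{\mathbf P}\big|F-\E_{\mathbf P}[F\mid h^\perp]\big|\longrightarrow0\quad\text{as }\varepsilon\to0,\text{ for every }F\in L^1(\mathbf P).
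\end{equation}
Indeed, $\Var(h(\phi)\mid h^\perp)=O(\varepsilon^2)$ by \eqref{eq:weak} and $\|\Xi\|\le\frac32$. So \eqref{eq:almost} holds for bounded Lipschitz functions of finitely many $h(\phi)$, and these are dense in $L^1(\mathbf P)$.

\emph{Step 4: the conditional law of a Markov field.} Let $\mathbf Q$ be the law of a Markov field on $\mathbb B$. Let $A$ be the union of the open discs of radius $\varepsilon/3$ about the $z_i$. Let $O$ be the complement in $\mathbb B$ of the supports of all $f_i$ and $g_i$. Then $\partial A\subset O$ and $h^\perp|_O=h|_O$.

The pair $(x,h^\perp|_A)$ is $\mathcal F(A)$-measurable, and $(y,h^\perp|_{\mathbb B\setminus\bar A})$ is $\mathcal F(\mathbb B\setminus\bar A)$-measurable. Under $\mathbf Q$, the two pairs are therefore independent given $h^\perp|_O$. The open sets $A$, $\mathbb B\setminus\bar A$ and $O$ cover $\mathbb B$, so the three restrictions determine $h^\perp$. It follows that $x$ and $y$ are independent given $h^\perp$ under $\mathbf Q$.

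\emph{Step 5: conclusion.} In the coordinates $(x,y,k)$ we have
\[
\mathbf P=\mathbf p(dk)\,\gamma_k(dx\,dy),\qquad\mathbf Q=\mathbf q(dk)\,\alpha_k(dx)\,\beta_k(dy),
\]
and each $\gamma_k$ is equivalent to Lebesgue measure. Let $F\mathbf P$ be the absolutely continuous part of $\mathbf Q$ with respect to $\mathbf P$. The function $F$ does not depend on $\varepsilon$. The measure $F\mathbf P$ is obtained from $\mathbf Q$ by replacing $\mathbf q$ by its absolutely continuous part with respect to $\mathbf p$, and $\alpha_k,\beta_k$ by their absolutely continuous parts with respect to Lebesgue measure.

So for $\mathbf p$-almost every $k$, the measure $F(\cdot,\cdot,k)\gamma_k$ is a product measure, with total mass $\bar F(k)=\E_{\mathbf P}[F\mid h^\perp=k]$. By \eqref{eq:far},
\[
\int|F-\bar F(k)|\,d\gamma_k\ge2c_0\,\bar F(k).
\]
Integrating over $k$ gives $\E_{\mathbf P}|F-\bar F|\ge2c_0\,\E_{\mathbf P}F$. By \eqref{eq:almost}, the left side tends to $0$ with $\varepsilon$. Hence $F=0$, and $\mathbf P$ and $\mathbf Q$ are mutually singular.
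\end{proof}

\section{Canonical correlations along time-like paths}

In this section, we show that time-like sections also differ from the free field at macroscopic distances.

Fix a time-like path. Let $I_1<I_2$ be compact intervals of the parameter $\sigma$, of positive length and at distance $\delta>0$ from each other. Let $\mathscr H_i$ be the closed span of the variables $\xi_k(p(\sigma))$ with $k\ge1$ and $\sigma\in I_i$. The \emph{canonical correlations} $\varrho_1\ge\varrho_2\ge\cdots$ are the singular values of the orthogonal projection from $\mathscr H_1$ to $\mathscr H_2$. They depend only on the two spaces, and not on any choice of coordinates or test functions.

\begin{Theorem}\label{thm:canonical}
There is a constant $C$, depending on the path and on the intervals, such that
\[
e^{-C\sqrt k}\le\varrho_k\le e^{-\delta\sqrt k}\qquad\text{for all }k\ge1.
\]
\end{Theorem}

\begin{Remark}
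Consider instead a monotone section for Wigner matrices with Ornstein--Uhlenbeck entries. By \cite[Proposition 3]{B}, its Chebyshev modes become independent Ornstein--Uhlenbeck processes after a change of parameter, one for each rate $1,2,\ldots$. Its canonical correlations thus decay geometrically, and by \cite{K16} so do those of the walk on $U(\mathfrak{gl}_N)$. Geometric decay persists for finitely many independent copies, and under passage to subspaces. Hence $\mathscr H_1$ and $\mathscr H_2$ cannot be built from two separated stretches of finitely many such sections by any linear operations, local or not.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:canonical}]
For $n\ge1$ and $0\le j\le n/2$, let $U_{n,j}$ be independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-n|\sigma-\sigma'|}$. Define
\[
\zeta_m(\sigma)=\sum_{n,j}\sqrt{c_{n,j}}\;e_{n,j}[v^m]\left(\frac{\tau(\sigma)}{\eta(\sigma)}\right)^{n/2}U_{n,j}(\sigma).
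\]
Only the terms with $m\le n\le2m$ are nonzero. By \eqref{eq:series} and \eqref{eq:dist}, $\E[\zeta_m(\sigma)\zeta_{m'}(\sigma')]=g_{mm'}(q)$. By \eqref{eq:unified}, we may therefore realize $\xi_k$ as $\sum_{m\le k}m\,R_p^k[v^{-m}]\,\zeta_m$. This system is triangular with nonzero diagonal, so $\mathscr H_i$ is the closed span of the $\zeta_m(\sigma)$ with $\sigma\in I_i$.

\emph{Upper bound.} Enlarge $\mathscr H_i$ to the closed span of all $U_{n,j}(\sigma)$ with $\sigma\in I_i$. This can only increase the canonical correlations. Since each $U_{n,j}$ is Markov, those of the enlarged spaces are the numbers $e^{-n\delta}$, with multiplicity $\lfloor n/2\rfloor+1$. At most $n^2$ of them are at least $e^{-n\delta}$, which gives the bound.

\emph{Lower bound.} Fix $\sigma_0$ between the two intervals, and write $p(\sigma_0)=(\eta_0,\tau_0)$. Let $P$ be the projection onto the closed span of the orthonormal variables $U_{n,j}(\sigma_0)$. By the Markov property, $\E[XY]=\E[PX\cdot PY]$ for $X\in\mathscr H_1$ and $Y\in\mathscr H_2$. Put
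\[
V_{m,n}=\left(\frac{\tau_0}{\eta_0}\right)^{n/2}\sum_j\sqrt{c_{n,j}}\;e_{n,j}[v^m]\,U_{n,j}(\sigma_0).
\]
Using $\eta\tau=e^{2\sigma}$, we find
\[
P\zeta_m(\sigma)=\sum_{n=m}^{2m}w(\sigma)^n\,V_{m,n},\qquad
w=\begin{cases}\tau/\tau_0&\text{on }I_1,\\ \eta_0/\eta&\text{on }I_2.\end{cases}
\]
On each $I_i$, the function $w$ covers an interval of positive length, and $\|\zeta_m(\sigma)\|_2\le C^m$. Here $C$ may change from line to line.

Apply Lagrange interpolation in $w$ at $2m+1$ equally spaced nodes. On an interval of length $\ell$, the denominators of the basis polynomials have modulus $(\ell/2m)^{2m}\,i!\,(2m-i)!\ge C^{-m}$. So the coefficients of these polynomials are at most $C^m$ in modulus. Consequently each $V_{m,n}$ is the image under $P$ of an element of $\mathscr H_1$ of norm at most $C^m$, and also of such an element of $\mathscr H_2$.

Next, $e_{n,j}[v^{n-i}]=2^i\binom ji$, so binomial inversion gives
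\[
\sqrt{c_{n,j}}\;U_{n,j}(\sigma_0)=\left(\frac{\eta_0}{\tau_0}\right)^{n/2}\sum_{i=j}^{\lfloor n/2\rfloor}(-1)^{i-j}\binom ij2^{-i}\,V_{n-i,n}.
\]
As $c_{n,j}\ge2/n$, there are $X_{n,j}\in\mathscr H_1$ and $Y_{n,j}\in\mathscr H_2$, of norm at most $C^n$, with $PX_{n,j}=PY_{n,j}=U_{n,j}(\sigma_0)$. These two families are biorthogonal.

Finally, take $n_0=\lceil2\sqrt k\rceil$. The number $k'$ of pairs $(n,j)$ with $n\le n_0$ satisfies $k\le n_0^2/4\le k'\le n_0^2$. The two families define maps $\mathsf X:\mathbb R^{k'}\to\mathscr H_1$ and $\mathsf Y:\mathbb R^{k'}\to\mathscr H_2$ of norm at most $n_0C^{n_0}$. Composing $\mathsf X$, the projection onto $\mathscr H_2$ and $\mathsf Y^*$ gives the identity of $\mathbb R^{k'}$. Therefore $\varrho_k\ge\varrho_{k'}\ge(n_0C^{n_0})^{-2}$, which is the lower bound.
\end{proof}

\end{document}
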